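# Better-than-KL PAC-Bayes Bounds for Random Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $S$ be a sum of independent centered Hermitian matrices, and let the *posterior* $\rho$ be a density matrix chosen after seeing $S$. The usual bounds on $\operatorname{tr}\rho S$ charge the quantum KL divergence from $\rho$ to a *prior*. The factor $\ln d$ in the matrix Khintchine and Bernstein inequalities is the special case of a uniform prior. For diagonal matrices, Kuzborskij et al. (2024) showed that KL can be improved and asked for the optimal complexity term.

We determine this term without assuming that the data, the prior and the posterior commute. Our bound is matched, at every pair of prior and posterior, by a lower bound that applies to all divergences obeying data processing. The proof rests on a union bound for eigenvalues, which also removes the dimension from matrix concentration. In particular, among Gaussian matrices with a given variance $\mathbb ES^2$, the diagonal one maximizes the expected top eigenvalue up to an additive $5\|\mathbb ES^2\|^{1/2}$. We also prove a dimension-free norm bound with the sharp leading constant $2$ for general independent sums. It contains the Latała–van Handel–Youssef bound for matrices with independent entries.

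## 1. Introduction

We are given i.i.d. observations $X_1,\dots,X_n$ and a function $F$ with values in the $d\times d$ Hermitian matrices, where $0\preceq F\preceq I$. An algorithm looks at the data and outputs a density matrix $\rho$, that is, $\rho\succeq0$ and $\operatorname{tr}\rho=1$. We wish to control the generalization gap
$$
\operatorname{tr}\rho\Delta_n,\qquad\text{where}\qquad \Delta_n=\frac1n\sum_{i=1}^n\big(F(X_i)-\mathbb EF(X_1)\big).
$$
Diagonal matrices give the classical PAC-Bayes setting (McAllester, 1998). General matrices arise in principal component analysis and in learning quantum states.

Fix a prior density matrix $\sigma$ and let $D_{\mathrm{KL}}(\rho,\sigma)=\operatorname{tr}\rho(\ln\rho-\ln\sigma)$. The trace exponential method (Tropp, 2012) and the Gibbs variational principle give, with probability $1-\delta$ and for all $\rho$,
$$
\operatorname{tr}\rho\Delta_n=\mathcal O\left(\sqrt{\frac{D_{\mathrm{KL}}(\rho,\sigma)+\ln(2n/\delta)}{n}}\right).\tag{1}
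$$
The same argument underlies the standard matrix concentration inequalities. For a Gaussian series $S=\sum_i g_iA_i$, the prior $\sigma=I/d$ yields
$$
\mathbb E\lambda_{\max}(S)\le\sqrt{2\|\mathbb ES^2\|\ln d}.\tag{2}
$$

In the diagonal case, Kuzborskij et al. (2024) replaced $\sqrt{D_{\mathrm{KL}}}$ by the ZCP divergence of Zhang et al. (2022), in which the square root sits inside the integral. They asked whether optimal bounds can be identified.

One way to understand their gain is that (1) uses a single Chernoff parameter for all hypotheses, whereas each hypothesis should have its own. The matrix bounds have the same defect. It is harder to repair there, because the directions that overfit are random and interact with one another.

**Our contributions.** We show that every direction can have its own Chernoff parameter even when nothing commutes (Theorem 2). This leads to three results.

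The first is an optimal PAC-Bayes bound (Theorem 3). Let $(r_i,u_i)$ and $(s_k,w_k)$ be the eigenpairs of $\rho$ and $\sigma$. In simplified form, the bound is
$$
\operatorname{tr}\rho\Delta_n\le\sqrt{\frac2n}\sum_{i,k}r_i|\langle u_i,w_k\rangle|^2\sqrt{\Big(\ln\frac{r_i}{s_k}\Big)_+}+\frac{5+\sqrt{2\ln(1/\delta)}}{\sqrt n}.
$$
Its full form is matched at every pair $(\rho,\sigma)$ by Theorem 4.

The second is the optimal form of (2). If $v_1\ge v_2\ge\cdots$ are the eigenvalues of $\mathbb ES^2$, then Theorem 6 gives
$$
\mathbb E\lambda_{\max}(S)\le\mathbb E\max_k\sqrt{v_k}\,g_k+5\sqrt{v_1}.\tag{3}
$$
The first term on the right is attained by a diagonal matrix. So (3) determines the worst case for every variance, up to one multiple of $\sqrt{v_1}$. Its order is $\max_k\sqrt{v_k\ln(k+1)}$. For bounded summands, the matrix Bennett inequality similarly becomes a sum of scalar Bennett bounds, one for each $v_k$ (Corollary 5).

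The third concerns matrices far from the diagonal case, whose norm is at most about $2\sqrt{v_1}$. Theorem 7 bounds such norms with no dependence on $d$. For independent Gaussian entries, it gives a short proof of the upper bound of Latała et al. (2018) and supplies its sharp leading constant.

## 2. Additional related work

**PAC-Bayes beyond KL.** For diagonal matrices, bounds involving the pointwise density ratio go back to Blanchard and Fleuret (2007) and Catoni (2007), and the shape of Theorem 3 can be read from them. Root-logarithmic complexities also appear in regret bounds (Negrea et al., 2021; Zhang et al., 2022). For matrix experts, Gong et al. (2025) obtain regret that scales with the square root of the quantum KL divergence.

**Dimension in matrix concentration.** Hsu et al. (2012), Minsker (2017) and Tropp (2015, Chapter 7) replace $d$ by the intrinsic dimension $\sum_kv_k/v_1$. The noncommutative Khintchine inequality (Lust-Piquard and Pisier, 1991; Buchholz, 2001) gives a bound of order $\min_{p\ge1}\sqrt p\,(\sum_kv_k^p)^{1/2p}$. Both use one exponent for the whole spectrum, and Section 4.2 shows that both can lose an unbounded factor.

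**Sharp leading terms.** Bandeira and van Handel (2016) obtain the leading term $2\sqrt{v_1}$ for independent entries, with an error that depends on $d$. Latała et al. (2018) remove the dimension at the price of a universal multiplicative constant. Bandeira et al. (2023) and Brailovskaya and van Handel (2024) treat general Gaussian series and independent sums. Their leading term is the norm of a free model, which is at most $2\sqrt{v_1}$, and their errors contain powers of $\ln d$.

**Techniques.** Gittens and Tropp (2011) use compressions to study interior eigenvalues. Estimates through creation and annihilation operators are classical in this area (Haagerup and Pisier, 1993; Buchholz, 2001). Lemma 10 is of that kind, and we claim no novelty for its dimension-dependent consequences. The new step is Lemma 9, which converts estimates for one fixed vector into a dimension-free statement about the whole matrix. Our lower bound adapts a measurement of Li (2014).

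## 3. Definitions and preliminaries

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_{\mathrm{HS}}$ for the Hilbert–Schmidt norm. The positive part of a Hermitian matrix $Y$ satisfies
$$
\operatorname{tr}Y_+=\max_{0\preceq M\preceq I}\operatorname{tr}MY.\tag{4}
$$
The $g_i$ are independent standard normals. Their tail satisfies $\bar\Phi(x)\ge e^{-x^2/2}/(\sqrt{2\pi}(1+x))$ for $x\ge0$.

Let $\psi_{v,b}(\eta)=v(e^{\eta b}-1-\eta b)/b^2$. The Bennett exponent is
$$
B(t;v,b)=\sup_{\eta>0}\{\eta t-\psi_{v,b}(\eta)\}=\frac v{b^2}\,h\Big(\frac{bt}v\Big),\qquad h(u)=(1+u)\ln(1+u)-u,
$$
with $B(t;v,0)=t^2/(2v)$. We use the standard inequality $B(\sqrt{2v\ell}+b\ell/3;v,b)\ge\ell$.

### 3.1 Compressions and their parameters

Throughout, $S=\sum_{i=1}^nZ_i$, where the $Z_i$ are independent, centered, bounded Hermitian matrices. Fix a deterministic ordered orthonormal basis $w_1,\dots,w_d$. Let $P_k$ project onto the span of $w_k,\dots,w_d$. We write $Y^{(k)}=P_kYP_k$, viewed as an operator on that span, and $Y_{kk}=\langle w_k,Yw_k\rangle$.

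Let $v_k,b_k,c_k$ be any numbers such that
$$
\big\|\mathbb E(S^{(k)})^2\big\|\le v_k,\qquad \max_i\|Z_i^{(k)}\|\le b_k\ \text{ a.s.},\qquad \sup_{\|M\|_{\mathrm{HS}}\le1}\mathbb E\big|\operatorname{tr}MS^{(k)}\big|^2\le c_k.
$$
Note that $(S^{(k)})^2\preceq P_kS^2P_k$. Hence $v_k=\|\mathbb ES^2\|$ is allowed in every basis. If the basis diagonalizes $\mathbb ES^2$ in decreasing order, then $v_k$ can be its $k$th eigenvalue.

Gaussian series are covered with $b_k=0$. To see this, replace each $g_i$ by a normalized sum of $N$ random signs. This preserves $v_k$ and $c_k$ and sends $b_k$ to zero. Expectations of Lipschitz functions converge by the central limit theorem.

## 4. The divergence

Write $\rho=\sum_ir_iu_iu_i^*$ and $\sigma=\sum_ks_kw_kw_k^*$. Following Nussbaum and Szkoła (2009), define a random variable
$$
L=\ln\frac{r_i}{s_k}\qquad\text{with probability}\qquad r_i|\langle u_i,w_k\rangle|^2.
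$$
The value $+\infty$ is allowed. Its mean is $D_{\mathrm{KL}}(\rho,\sigma)$.

Let $\gamma(y)=y-y^2/2$ for $0\le y\le1$ and $\gamma(y)=1/2$ for $y\ge1$. With $y=\sqrt{\ell/(2n)}$, put
$$
\overline\Psi_n(\ell)=\min\{1,\;y+\tfrac23y^2\},\qquad \underline\Psi_n(\ell)=\gamma(y).
$$
Our upper and lower bounds involve, respectively,
$$
\overline D_n(\rho,\sigma)=\mathbb E\,\overline\Psi_n(L_+),\qquad \underline D_n(\rho,\sigma)=\mathbb E\,\underline\Psi_n(L_+).
$$
These two quantities are close to each other and are controlled by the earlier divergences. The proof is in Appendix C.1.

**Proposition 1.** *For all density matrices $\rho,\sigma$,*
$$
\tfrac25\overline D_n\le\underline D_n\le\overline D_n\le\underline D_n+\frac{D_{\mathrm{KL}}+1}n,\qquad \overline D_n\le\sqrt{\frac2n}\,\mathbb E\sqrt{L_+}\le\sqrt{\frac{2(D_{\mathrm{KL}}+1)}n}.
$$
*For diagonal $\rho,\sigma$ with density ratio $x$, we also have $\mathbb E\sqrt{L_+}\le D_{\mathrm{ZCP}}+1$, where $D_{\mathrm{ZCP}}=\int|x-1|\sqrt{\ln(1+|x-1|^2)}\,d\sigma$.*

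### 4.1 Advantage over KL for a rank-one posterior

Let $\sigma=\operatorname{diag}(\frac12,\frac1{2N},\dots,\frac1{2N})$ with $N\ge2$. Let $\rho=uu^*$, where $u=\sqrt{1-p}\,w_1+\sqrt p\,w_2$ and $p=1/\sqrt{\ln 2N}$. Then
$$
\mathbb E\sqrt{L_+}\le2,\qquad\text{while}\qquad D_{\mathrm{KL}}(\rho,\sigma)\ge\sqrt{\ln2N}.
$$
A diagonal posterior could be split according to its density ratio, with (1) applied to each piece. That device is unavailable here, because a rank-one matrix is not a mixture of other density matrices.

### 4.2 Advantage over KL for a slowly decaying variance

Suppose a Gaussian series has variance eigenvalues $v_k=1/\ln(k+1)$. Both (2) and its intrinsic dimension version have order $\sqrt{\ln d}$. Since $\sum_kv_k^p\ge\max\{1,d/\ln^p(d+1)\}$, the Khintchine bound has order at least $\sqrt{\ln d/\ln\ln d}$ for every $p$. The bound (3) stays below an absolute constant.

## 5. Main results

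We begin with the union bound for eigenvalues. Each direction $w_k$ is given a threshold $t_k$ and contributes only a scalar tail. The proof is in Section 7.

**Theorem 2 (Occam's razor for matrices).** *Let $T=\sum_kt_kw_kw_k^*$ with $0<t_1\le\dots\le t_d$. Suppose that $2\le\ell_k\le B(t_k;v_k,b_k)$. Then*
$$
\mathbb E\operatorname{tr}(S-T)_+\le3\sum_kt_ke^{-\ell_k}.
$$
*Any index with $S^{(k)}\preceq t_kI$ almost surely may be omitted from both the hypothesis and the sum.*

Taking the eigenbasis of the prior leads to the PAC-Bayes bound, proved in Appendix A.

**Theorem 3 (PAC-Bayes inequality).** *Fix $n$, a prior $\sigma$, and $\delta\in(0,1)$. With probability at least $1-\delta$, every density matrix $\rho$ satisfies*
$$
\operatorname{tr}\rho\Delta_n\le\overline D_n(\rho,\sigma)+\frac{5+\sqrt{2\ln(1/\delta)}}{\sqrt n}.
$$

Next, consider any competing bound $\mathcal B(\rho,\sigma)$, defined in all finite dimensions. We call it *monotone* if it does not increase when the same quantum channel (completely positive trace-preserving map) is applied to both arguments. Every nondecreasing function of divergences that obey data processing is monotone.

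**Theorem 4 (Pointwise optimality).** *Fix $n$ and $\delta\in(0,1)$, and let $\mathcal B$ be monotone. Suppose that for every $F$, data distribution and prior $\sigma$, with probability at least $1-\delta$, all $\rho$ satisfy $\operatorname{tr}\rho\Delta_n\le\mathcal B(\rho,\sigma)$. Then, for every pair $(\rho,\sigma)$,*
$$
\mathcal B(\rho,\sigma)\ge\underline D_n(\rho,\sigma)-\frac3{\sqrt n}.
$$

The proof is in Appendix B.

**Remark.** Fix $\delta$ and ignore additive terms of order $1/\sqrt n$. By Proposition 1, the two theorems always agree within a factor $5/2$. They also differ by at most $D_{\mathrm{KL}}/n$. To this accuracy, one bound is optimal for all posteriors simultaneously.

### 5.1 Matrix concentration without the dimension

The results of this subsection are proved in Appendix C.

**Bennett inequality.** We now take the eigenbasis of the variance and equal thresholds.

**Corollary 5.** *Suppose $\|Z_i\|\le b$, and let $v_1\ge v_2\ge\cdots$ be the eigenvalues of $\mathbb ES^2$. For $t>0$ and $0<\varepsilon\le1/3$,*
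$$
\mathbb P\Big\{\max_{m\le n}\lambda_{\max}\Big(\sum_{i\le m}Z_i\Big)\ge(1+\varepsilon)t\Big\}\le\frac3\varepsilon\sum_ke^{-B(t;v_k,b)}.
$$

Apart from $\varepsilon$ and the prefactor, this is the union bound one would write for diagonal matrices. If $t^2\ge2(v_1+bt)$, the sum is at most $(\sum_kv_k/v_1)\,e^{-B(t;v_1,b)}$, which is the intrinsic dimension expression.

**Khintchine inequality.** For Gaussian series we can compare directly with the diagonal model, even after a deterministic shift.

**Theorem 6 (The diagonal model is extremal).** *Let $S$ be a Gaussian series with parameters $v_1\ge\dots\ge v_d$. Let $A=\sum_ka_kw_kw_k^*$ with $a_1\ge\dots\ge a_d$. Then*
$$
\mathbb E\lambda_{\max}(A+S)\le\mathbb E\max_k\big(a_k+\sqrt{v_k}\,g_k\big)+5\sqrt{v_1}.
$$

Taking $A=0$ and the eigenbasis of $\mathbb ES^2$ gives (3).

**Remark.** An additive multiple of $\sqrt{v_1}$ is necessary. Let $S=w_1g^*+gw_1^*$, where $g=(d-1)^{-1/2}\sum_{k\ge2}g_kw_k$. As $d\to\infty$, we have $\mathbb E\lambda_{\max}(S)\to1$, while the diagonal model with the same variance gives $1/\sqrt{2\pi}$.

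**The sharp constant 2.** When the $c_k$ are much smaller than the $v_k$, the logarithmic cost falls only on the $c_k$ and the $b_k$.

**Theorem 7.** *Let $0<\varepsilon\le1$ and $j_k=\varepsilon^{-1}\ln(ek/\varepsilon)$. In every ordered basis,*
$$
\mathbb E\|S\|\le e^{2\varepsilon}\max_k\Big\{2\sqrt{v_k+2c_kj_k}+b_kj_k\Big\}.
$$

**Corollary 8.** *Let $S$ be real symmetric with independent entries $S_{pq}\sim\mathcal N(0,\tau_{pq}^2)$ for $p\le q$. Order the coordinates so that $\tau_k=\max_q\tau_{kq}$ is nonincreasing. For $0<\varepsilon\le1$,*
$$
\mathbb E\|S\|\le2e^{2\varepsilon}\Big(\max_p\sum_q\tau_{pq}^2+\frac4\varepsilon\max_k\tau_k^2\ln\frac{ek}\varepsilon\Big)^{1/2}.
$$

With $\varepsilon=1$, this is the operator norm upper bound of Latała et al. (2018). The constant $2$ cannot be lowered, as Wigner matrices show.

## 6. Conclusions

We identified the optimal complexity term in PAC-Bayes bounds for matrix-valued observations. The same method gives the worst-case top eigenvalue of a Gaussian matrix with prescribed variance. In both problems, the worst case is essentially attained by diagonal matrices.

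Two questions are left open. Our proofs use independence, so they do not give martingale or regret bounds. We also do not know whether Corollary 5 holds with $\varepsilon=0$ in the threshold and an absolute constant in front.

## 7. Proof of Theorem 2: Occam's razor for matrices

The first lemma is deterministic. It bounds what is lost when one row and column are deleted, and it is an equality for diagonal matrices.

**Lemma 9.** *Let $Y$ be Hermitian, and let $\Pi_k$ project onto the positive eigenspace of $Y^{(k)}$. Then*
$$
\operatorname{tr}Y_+\le\sum_k\Big(2\langle w_k,(Y^{(k)})_+w_k\rangle-Y_{kk}\langle w_k,\Pi_kw_k\rangle\Big).
$$

*Proof.* Write $w=w_1$ and $\Pi=\Pi_1$. We have
$$
P_2YP_2=Y-ww^*Y-Yww^*+Y_{11}ww^*,\qquad \Pi Y=Y\Pi=Y_+.
$$
By (4),
$$
\operatorname{tr}(Y^{(2)})_+\ge\operatorname{tr}(\Pi P_2YP_2)=\operatorname{tr}Y_+-2\langle w,Y_+w\rangle+Y_{11}\langle w,\Pi w\rangle.
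$$
Apply the same inequality to $Y^{(2)},\dots,Y^{(d)}$ and sum. ∎

Each term in Lemma 9 involves the spectral measure of a single deterministic vector. We next bound such measures, with no factor of $d$.

Let $\mathcal K$ be the Hilbert space of square-integrable $\mathbb C^d$-valued functions of $Z_1,\dots,Z_n$. For $J\subseteq\{1,\dots,n\}$, let $\mathcal K_J$ consist of the functions that depend only on $(Z_i)_{i\in J}$ and have mean zero in each of these variables. The Hoeffding decomposition says that $\mathcal K$ is the orthogonal sum of the $\mathcal K_J$. We call $\bigoplus_{|J|=j}\mathcal K_J$ *level $j$*. In the next two lemmas, $(v,b,c)=(v_1,b_1,c_1)$.

**Lemma 10.** *Multiplication by $S$ on $\mathcal K$ equals $C+C^*+N$, where $C$ raises the level by one and $N$ preserves it. On level $j$,*
$$
\|N\|\le jb,\qquad \|C\|^2\le v+j\min\{v,2c\}.
$$

*Proof.* Let $f_J\in\mathcal K_J$. If $i\notin J$, then $Z_if_J\in\mathcal K_{J\cup i}$. If $i\in J$, then $Z_if_J\in\mathcal K_{J\setminus i}\oplus\mathcal K_J$. Since $S$ is self-adjoint, its lowering part is the adjoint of its raising part $C$. The remaining part $N$ preserves each $\mathcal K_J$, where it is a sum of $|J|$ operators of norm at most $b$.

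For $f$ on level $j$,
$$
\|Cf\|^2=\sum_{|J|=j+1}\mathbb E\Big\|\sum_{i\in J}Z_if_{J\setminus i}\Big\|^2.
$$
By independence, the diagonal terms of these squares sum to
$$
\sum_{|J|=j}\mathbb E\Big\langle f_J,\sum_{i\notin J}(\mathbb EZ_i^2)f_J\Big\rangle\le v\|f\|^2.
$$
Cauchy–Schwarz therefore gives $\|Cf\|^2\le(j+1)v\|f\|^2$.

To obtain the bound involving $c$, group the cross terms $(i,i')$ by $K=J\setminus\{i,i'\}$. Fix $K$ and condition on its variables. For $i\notin K$, the function $h_i=f_{K\cup i}$ is then a centered function of $Z_i$. Define the three-index arrays
$$
\Gamma_i(p,q,r)=\mathbb E[Z_i(p,q)h_i(r)],\qquad \Gamma=\sum_{i\notin K}\Gamma_i.
$$
By independence and Cauchy–Schwarz,
$$
\sum_{i\ne i'}\mathbb E\langle Z_ih_{i'},Z_{i'}h_i\rangle=\sum_{i\ne i'}\sum_{p,q,r}\Gamma_i(p,q,r)\overline{\Gamma_{i'}(r,q,p)}\le\|\Gamma\|_2^2+\sum_i\|\Gamma_i\|_2^2.
$$

For any partial sum $S'$ of the $Z_i$ and any scalar random variable $\zeta$,
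$$
\|\mathbb E[\zeta S']\|_{\mathrm{HS}}^2=\sup_{\|M\|_{\mathrm{HS}}\le1}|\mathbb E[\zeta\operatorname{tr}MS']|^2\le c\,\mathbb E|\zeta|^2.
$$
Apply this with $S'=\sum_{i\notin K}Z_i$ and $\zeta=\sum_ih_i(r)$, and then with $S'=Z_i$ and $\zeta=h_i(r)$. Summing over $r$ shows that $\|\Gamma\|_2^2$ and $\sum_i\|\Gamma_i\|_2^2$ are each at most $c\sum_i\mathbb E\|h_i\|^2$.

Finally, remove the conditioning and sum over $K$. Every set of size $j$ arises as $K\cup i$ in $j$ ways, so the cross terms total at most $2cj\|f\|^2$. ∎

**Lemma 11.** *For a deterministic unit vector $w$, a deterministic $A\succeq0$, and $\eta>0$,*
$$
\mathbb E\langle w,e^{\eta(S-A)}w\rangle\le e^{\psi_{v,b}(\eta)}.
$$

*Proof.* View $w$ as an element of level $0$, and expand
$$
e^{\eta(S-A)}=\sum_{p\ge0}\int_{x_0+\dots+x_p=\eta}e^{-x_0A}Se^{-x_1A}\cdots Se^{-x_pA}\,dx.
$$
The $p$th integral is over a simplex of volume $\eta^p/p!$. Each $e^{-xA}$ is a contraction that preserves levels.

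Substitute $S=C+C^*+N$. By Lemma 10, the inner product of the $p$th integrand is bounded by the total weight $m_p$ of paths of length $p$ from $0$ to $0$ on the nonnegative integers. A step between $j$ and $j+1$ has weight $\sqrt{(j+1)v}$, and a step that stays at $j$ has weight $jb$.

These weights are the coefficients in the three-term recurrence of the orthonormal (Charlier) polynomials of $\xi=b(\mathrm{Poisson}(v/b^2)-v/b^2)$. Hence $m_p=\mathbb E\xi^p$, and the series is at most $\mathbb Ee^{\eta\xi}=e^{\psi_{v,b}(\eta)}$. ∎

We can now prove Theorem 2. Apply Lemma 9 to $Y=S-T$. If $S^{(k)}\preceq t_kI$, then $Y^{(k)}\preceq0$ and the $k$th term vanishes.

For any other $k$, choose $\eta$ with $\eta t_k-\psi_{v_k,b_k}(\eta)\ge\ell_k$. Then $1/\eta\le t_k/2$. The thresholds increase, so $A=T^{(k)}-t_kI\succeq0$. Lemma 11, applied to $S^{(k)}$, gives
$$
\mathbb E\langle w_k,e^{\eta Y^{(k)}}w_k\rangle\le e^{-\ell_k}.
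$$
Let $\pi_k=\langle w_k,\Pi_kw_k\rangle\in[0,1]$. Since $\mathbf 1\{x>0\}\le e^{\eta x}$ and $x_+\le e^{\eta x}/(e\eta)$,
$$
\mathbb E\pi_k\le e^{-\ell_k},\qquad \mathbb E\langle w_k,(Y^{(k)})_+w_k\rangle\le\frac{e^{-\ell_k}}{e\eta}.
$$
Moreover,
$$
-Y_{kk}\pi_k=(t_k-S_{kk})\pi_k\le2t_k\pi_k+(-S_{kk}-t_k)_+.
$$
The scalar sum $-S_{kk}$ has variance at most $v_k$ and summands bounded by $b_k$. So Lemma 11 in dimension one bounds the mean of the last term by $e^{-\ell_k}/(e\eta)$.

The mean of the $k$th term in Lemma 9 is thus at most
$$
\Big(2t_k+\frac3{e\eta}\Big)e^{-\ell_k}\le3t_ke^{-\ell_k}.\qquad∎
$$

## Appendix A. Proof of Theorem 3: PAC-Bayes inequality

Let $S=n\Delta_n$. Its summands have norm at most $1$, and
$$
\mathbb EZ_i^2=\mathbb EF^2-(\mathbb EF)^2\preceq\mathbb EF-(\mathbb EF)^2\preceq I/4.
$$
So we may take $v_k=n/4$ and $b_k=1$. Order the eigenbasis of $\sigma$ so that $s_1\ge s_2\ge\cdots$.

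The derivative of $y+\frac23y^2$ is at most $\sqrt{11/3}<2$ until the function reaches $1$. Therefore
$$
x\mapsto\overline\Psi_n(x^2)\ \text{ is }\sqrt{2/n}\text{-Lipschitz on }[0,\infty).\tag{5}
$$

**Choosing the thresholds.** Put $a=2+\sqrt{\ln(1/\delta)}$. For integers $m\ge0$, define
$$
x_{mk}=\sqrt{\big(\ln(e^{-m}/s_k)\big)_+},\qquad t_{mk}=n\overline\Psi_n\big((x_{mk}+a)^2\big),\qquad T_m=\sum_kt_{mk}w_kw_k^*.
$$
These thresholds are nondecreasing in $k$. If $t_{mk}<n$, then $B(t_{mk};n/4,1)\ge(x_{mk}+a)^2\ge2$. Indices with $t_{mk}=n$, including those with $s_k=0$, may be omitted because $S\preceq nI$.

**Bounding the remainder.** Let $\Xi=\sum_{m\ge0}e^{-m}\operatorname{tr}(S-T_m)_+$. We use three facts:

- $t_{mk}\le\sqrt{2n}(x_{mk}+a)$, by (5);
- $e^{-m}e^{-x_{mk}^2}=\min\{e^{-m},s_k\}$;
- $(x+a)e^{-2ax}\le ae^{-3x}$ for $x\ge0$, since $a\ge2$.

With these, Theorem 2 gives
$$
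\mathbb E\Xi\le3\sqrt{2n}\,ae^{-a^2}\sum_k\sum_{m\ge0}\min\{e^{-m},s_k\}\,e^{-3x_{mk}}.
$$
For fixed $k$, the terms with $e^{-m}\le s_k$ sum to at most $s_ke/(e-1)$. The others sum to at most $s_k\sum_{j\ge0}e^{-3\sqrt j}\le11s_k/9$. Thus the double sum is at most $3$.

Since $ae^{-a^2}\le2e^{-4}\delta$, we obtain $\mathbb E\Xi\le\delta\sqrt n/2$. By Markov's inequality, $\Xi\le\sqrt n/2$ with probability at least $1-\delta$.

**Passing to all posteriors.** Given $\rho$, let $\rho_m$ be its spectral part with eigenvalues in $(e^{-m-1},e^{-m}]$. By (4),
$$
\operatorname{tr}\rho S\le\sum_m\operatorname{tr}\rho_mT_m+\Xi.
$$
If $r_i$ lies in the $m$th interval, then $x_{mk}\le\sqrt{(\ln(r_i/s_k))_+}+1$. So (5) gives
$$
\sum_m\operatorname{tr}\rho_mT_m\le n\overline D_n(\rho,\sigma)+\sqrt{2n}\,(a+1).
$$
Divide by $n$ and use $3\sqrt2+\frac12<5$. ∎

## Appendix B. Proof of Theorem 4: Pointwise optimality

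We first build a measurement that retains the upper tails of $L$. We then turn its outcome into a hypothesis that overfits.

**The measurement.** For $r_i>0$ and $2\le m\le2n$, let $z_{im}$ be the projection of $u_i$ onto the span of $\{w_k:s_k\le r_ie^{-m}\}$. Let $R_m$ project onto the span of all $z_{im'}$ with $m'\ge m$. This is a nested version of the test of Li (2014).

Since $\langle z_{im},u_i\rangle=\|z_{im}\|^2$, we have $\|R_mu_i\|\ge\|z_{im}\|$. Hence
$$
\operatorname{tr}\rho R_m\ge\mathbb P\{L\ge m\}.\tag{6}
$$
Apply Gram–Schmidt to the spanning vectors in increasing order of $r_ie^{-m'}$. The unit vector produced from $z_{im'}$, if there is one, lies in the spectral subspace where $\sigma\le r_ie^{-m'}$. Therefore
$$
q_m:=\operatorname{tr}\sigma R_m\le\sum_i\sum_{m'\ge m}r_ie^{-m'}\le e^{1-m}.\tag{7}
$$
Set $R_1=I$ and $R_{2n+1}=0$, so $q_1=1$ and $q_{2n+1}=0$. The projections $R_m-R_{m+1}$ form a measurement with outcome $M\in\{1,\dots,2n\}$.

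**The learning problem.** Let the data be uniform on $\{1,\dots,N\}$. Index the coordinates by $\theta\in\{0,1\}^N$, let $F(x)=\operatorname{diag}(\theta_x)$, and take the uniform prior. For large $N$, the observations are distinct with probability greater than $\delta$. So we can fix a sample of distinct points on which $\mathcal B$ is valid for all posteriors.

Define a channel in four steps:

1. Measure $M$.
2. Draw $U$ uniformly from $[q_{M+1},q_M]$ and set $G=\bar\Phi^{-1}(U)$.
3. Let $K$ be the image of $G$ under the nondecreasing map that sends $\mathcal N(0,1)$ to $\mathrm{Bin}(n,1/2)$, with $K=n$ if $U=0$.
4. Output a uniform $\theta$ subject to $\sum_i\theta_{X_i}=K$.

On input $\sigma$, the variable $U$ is uniform on $[0,1]$, so the output is the uniform prior. On input $\rho$, the output is a posterior whose gap is $(1-n/N)\,\mathbb E[K/n-1/2]$. Using monotonicity and letting $N\to\infty$,
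$$
\mathcal B(\rho,\sigma)\ge\mathbb E[K/n-1/2].
$$
From here on, expectations refer to input $\rho$.

**Bounding the gap.** Tusnády's lemma (Bretagnolle and Massart, 1989) states that this map satisfies
$$
|K-n/2-\sqrt n\,G/2|\le1+G^2/8.
$$
As $K$ is nondecreasing in $G$, it follows that $K/n-1/2\ge\gamma(G/(2\sqrt n))-1/n$ whenever $G\ge0$.

Suppose $M\ge2$. By (7), $U\le e^{1-M}<1/2$. Since $\bar\Phi(z)\ge e^{-1-z-z^2/2}$ for $z\ge0$, we get $G\ge(\sqrt{2M+2}-3)_+$. The function $\gamma$ is nondecreasing and $1$-Lipschitz, so
$$
\mathbb E[K/n-1/2\mid M]\ge\underline\Psi_n(M+1)-\frac3{\sqrt n}.\tag{8}
$$

If $M=1$, then $U$ has density at most $e/(e-1)$, so the left side of (8) is at least $-1/(2\sqrt n)$. Also $\underline\Psi_n(2)\le1/\sqrt n$. Thus (8) holds in this case too.

By (6), $M+1$ stochastically dominates $\min\{L_+,2n\}$. The function $\underline\Psi_n$ is nondecreasing and is constant beyond $2n$. Averaging (8) proves the theorem. ∎

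## Appendix C. Other omitted proofs

### C.1 Proof of Proposition 1

Clearly $\underline\Psi_n\le\overline\Psi_n$. For $y\le0.7$, their ratio is at least $(1-y/2)/(1+2y/3)>2/5$. For $y\ge0.7$, we have $\underline\Psi_n>2/5$ and $\overline\Psi_n\le1$. Their difference is at most $2y^2=\ell/n$.

Since $\mathbb Ee^{-L}\le1$ and $L_+-L\le e^{-L}$, we have $\mathbb EL_+\le D_{\mathrm{KL}}+1$. Together with (5) and Jensen's inequality, this proves the displayed bounds.

The last claim follows by integrating
$$
x\sqrt{(\ln x)_+}\le|x-1|\sqrt{\ln(1+|x-1|^2)}+x
$$
against $\sigma$. For $x\le2$, this inequality holds because $\ln x\le1$. For $x\ge2$, it holds because $x\le1+(x-1)^2$ and $\sqrt{\ln x}\le x$. ∎

### C.2 Proof of Corollary 5

If some exponent is below $2$, the right side exceeds $9e^{-2}>1$. Otherwise, apply Theorem 2 with $T=tI$. By (4), the map $Y\mapsto\operatorname{tr}Y_+$ is convex, so $\operatorname{tr}(\sum_{i\le m}Z_i-tI)_+$ is a nonnegative submartingale. Doob's inequality at level $\varepsilon t$ gives the result.

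For the comparison with intrinsic dimension, put $u=bt/v$. If $v\le v_1$ and $t^2\ge2(v_1+bt)$, then
$$
-v\,\partial_vB(t;v,b)=\frac v{b^2}\big(u-\ln(1+u)\big)\ge\frac{t^2}{2(v+bt)}\ge1.
$$
Integrating gives $e^{-B(t;v_k,b)}\le(v_k/v_1)\,e^{-B(t;v_1,b)}$. ∎

### C.3 Proof of Theorem 6

By continuity we may assume that all $v_k>0$. Let $H=\max_k(a_k+\sqrt{v_k}\,g_k)$. Let $t_0\ge a_1$ be the smallest number such that
$$
\sum_k\bar\Phi(x_k)\le\ln2,\qquad\text{where}\quad x_k=\frac{t_0-a_k}{\sqrt{v_k}}.
$$
If $t_0=a_1$, then $t_0\le\mathbb EH$. Otherwise the sum equals $\ln2$, so $\mathbb P\{H\le t_0\}\le1/2$. A median lies within one standard deviation of the mean, and $\operatorname{Var}H\le v_1$ by the Gaussian Poincaré inequality. In both cases, $t_0\le\mathbb EH+\sqrt{v_1}$.

Apply Theorem 2 with $t_k=t_0-a_k+2\sqrt{v_1}$ and $\ell_k=(x_k+2)^2/2\le t_k^2/(2v_k)$. Using $t_k\le\sqrt{v_1}(x_k+2)$ and the Gaussian tail bound of Section 3,
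$$
t_ke^{-\ell_k}\le\sqrt{2\pi v_1}\,(x_k+2)(x_k+1)e^{-2-2x_k}\,\bar\Phi(x_k)\le0.68\sqrt{v_1}\,\bar\Phi(x_k).
$$
Thus $\mathbb E\operatorname{tr}(S-T)_+\le1.5\sqrt{v_1}$. The theorem follows from
$$
\lambda_{\max}(A+S)\le t_0+2\sqrt{v_1}+\operatorname{tr}(S-T)_+.\qquad∎
$$

### C.4 Proof of Theorem 7

Let $\nu_k$ be the spectral measure of $S^{(k)}$ at $w_k$, and let $t>0$. Apply Lemma 9 to $S-tI$ and to $-S-tI$, and add the results:
$$
\operatorname{tr}(|S|-tI)_+\le\sum_k\int_{|x|>t}\big(2|x|-t+|S_{kk}|\big)\,d\nu_k(x).
$$
Since $|S_{kk}|\le\int|x|\,d\nu_k\le t+\int_{|x|>t}|x|\,d\nu_k$, this implies
$$
\|S\|\le t+3\sum_k\int_{|x|>t}|x|\,d\nu_k(x).\tag{9}
$$

Put $\alpha_k=2\sqrt{v_k+2c_kj_k}+b_kj_k$ and $p=\lceil j_k\rceil$. By Lemma 10, multiplication by $S^{(k)}$ has norm at most $\alpha_k$ on the sum of levels $0,\dots,p-1$. Hence
$$
\mathbb E\int x^{2p}\,d\nu_k=\mathbb E\|(S^{(k)})^pw_k\|^2\le\alpha_k^{2p}.
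$$
Take $t=e^\varepsilon\max_k\alpha_k$. The mean of the $k$th integral in (9) is at most
$$
t(\alpha_k/t)^{2p}\le te^{-2\varepsilon j_k}=\frac{t\varepsilon^2}{e^2k^2}.
$$
Summing over $k$ gives $\mathbb E\|S\|\le(1+\varepsilon^2)t\le e^{2\varepsilon}\max_k\alpha_k$. ∎

### C.5 Proof of Corollary 8

Use the coordinate basis. The matrix $\mathbb ES^2$ is diagonal, so we may take $v_k=\max_p\sum_q\tau_{pq}^2$. Also,
$$
\mathbb E|\operatorname{tr}MS^{(k)}|^2=\sum_{k\le p<q}\tau_{pq}^2|M_{pq}+M_{qp}|^2+\sum_{p\ge k}\tau_{pp}^2|M_{pp}|^2\le2\tau_k^2\|M\|_{\mathrm{HS}}^2.
$$
Apply Theorem 7 with $c_k=2\tau_k^2$ and $b_k=0$. ∎
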